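# ON POST DIMENSION REDUCTION INFERENCE WITHOUT EIGENVALUE SEPARATION

Claude

*Autonomous unpublished manuscript*

Kim, Li, Yu and Li derived the influence function of a parametric estimator computed from estimated sufficient predictors, assuming that the dimension $p$ is fixed and the nonzero eigenvalues of the reduction are distinct. We remove the eigenvalue condition. Our setting is that of smooth estimating equations with polynomial growth, data with moments of all orders, and $p$ at most a small power of $n$. Because tied eigenvectors are not identified, the target is the population parameter at the estimated directions. We show that a leave-one-out correction has an influence function expansion whose remainder is controlled by the sample singular values, uniformly over all eigenvalue configurations. The expansion recovers the known influence function when the eigenvalues are separated, and gives uniformly valid, possibly conservative, confidence intervals in general. Under a nondegeneracy condition on the sampling noise, and no lower bound on the signal, the error is of order $n^{-1/2}$ for sliced inverse regression and $p^{1/6}n^{-1/2}$ for principal Hessian directions. For response-based principal Hessian directions, we prove that no estimator improves the latter rate in the worst case, whereas the uncorrected estimator can have error of order $p^{1/2}n^{-1/2}$.

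*Key words and phrases.* Central subspace, influence function, leave-one-out, minimax rate, tied eigenvalues, uniform inference.

**1. Introduction.** For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction looks for a $p\times q$ matrix $\eta$ with $Y\perp\!\!\!\perp X\mid\eta^{\mathsf T}X$. The smallest column space with this property is the central subspace $\mathcal S_{Y|X}$. Most methods estimate it by the leading eigenvectors $\hat\eta$ of a matrix of sample moments. Examples are sliced inverse regression (SIR, Li [22]), sliced average variance estimation (SAVE, Cook and Weisberg [13]), response-based and residual-based principal Hessian directions (y-PHD and r-PHD, Li [23]) and directional regression (DR, Li and Wang [21]). A parametric model is then fitted to $(\hat\eta^{\mathsf T}X,Y)$, giving an estimate $\hat\theta$.

The basic result on this procedure is Theorem 1 of Kim, Li, Yu and Li [19]; see also Kim [18]. Let $\theta(\eta)$ be the population parameter of the model fitted at a fixed $\eta$, and let $\Phi^\star(\cdot,\eta)$ be its influence function. Their theorem says that, as an estimator of $\theta_0=\theta(\eta_0)$, $\hat\theta$ has the influence function

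$$T^\star=\Phi^\star(\cdot,\eta_0)+D\operatorname{vec}(\eta^\star).\tag{1.1}$$

Here $\eta_0$ contains the population eigenvectors, $\eta^\star$ is their influence function, and $D$ is the derivative of $\theta(\cdot)$. The theorem requires fixed $p$, known rank $q$, and distinct nonzero eigenvalues, which is condition (C3) there. The reciprocal gaps enter $\eta^\star$, so the approximation deteriorates near a tie and when the $q$th eigenvalue is near zero. Close eigenvalues do arise: one of the models in [19] has leading eigenvalues 1.30 and 1.25.

At a tie, sample eigenvectors remain random in the limit (Anderson [4]). Results on eigenvectors in growing dimension (Koltchinskii, Löffler and Nickl [20], Agterberg [2]) need gaps large enough for consistent estimation. General bias corrections (Cattaneo, Jansson and Ma [9], Chang and Kuchibhotla [10]) need smoothness, which fails at a tie. The central limit theorem for cross-validation of Bayle et al. [5] needs a stability condition, which can fail there too. Choi, Taylor and Tibshirani [12] allow an arbitrary spectrum, but treat the signal along the sample singular vectors of a matrix with independent Gaussian noise. Simultaneous inference over all directions, in the manner of Berk et al. [7], can cost a factor $p^{1/2}$. Sample splitting gives up the reduction computed from the full sample.

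In this article, we keep the full-sample reduction and assume nothing about its eigenvalue gaps. Since $\theta_0$ is then undefined in general, we follow [7] in using a data-dependent target, namely $\theta(\hat\eta)$. We prove the following.

1. A corrected estimator $\tilde\theta$ satisfies an influence function expansion with remainder $O_P(\hat\kappa n^{-1/2})+o_P(n^{-1/2})$, where $\hat\kappa$ is computed from the data (Theorem 1). This gives uniformly valid intervals (Theorem 3).
2. If the gaps are much larger than $\{p\log(ep)\}^{1/2}n^{-1/4}$, then $\tilde\theta$ estimates $\theta_0$ with influence function (1.1). If only the $q$th gap is this large, $X$ is centered, the method is exhaustive and the linearity condition holds, then the target is asymptotically the parameter at an exact basis of $\mathcal S_{Y|X}$ (Corollaries 1 and 2).
3. If the sampling noise is nondegenerate, then $\hat\kappa=O_P(1)$ for SIR and $\hat\kappa=O_P(p^{1/6})$ for PHD, whatever the population spectrum (Theorem 2). For y-PHD the factor $p^{1/6}$ is unavoidable (Theorem 4).

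These results have a cost relative to [19]. We assume moments of all orders, and among estimation methods we treat only differentiable estimating equations with polynomial growth of some degree $d\ge3$. The dimension may grow, subject to $p\le n^{1/(d+2)}$.

Section 2 develops the framework and the main expansion. Section 3 treats specific reduction methods. Section 4 gives the confidence intervals and the lower bound, and Section 5 concludes.

**2. General framework without eigenvalue separation.** We first define the functionals and the estimator, then prove the expansion, and finally relate the target to population parameters.

2.1. *Functionals, target and estimator.* Let $O_i=(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. from $F_0$, and let $E_n$ denote the sample average. Both $F_0$ and $p$ may change with $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm.

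The integers $q$, $s$ and $d\ge3$ and the constants $K,K_1,K_2,\ldots$ are fixed. Generic constants $C$ and $C_r$ depend only on them and on $r$. All order statements hold along every sequence of distributions satisfying the assumptions, and hence uniformly. For random $b_n$, $a_n=O_P(b_n)$ means $|a_n|\le\xi_nb_n$ with $\xi_n$ tight.

ASSUMPTION 1. The eigenvalues of $\Sigma_0=\operatorname{var}(X)$ are at least $1/K$. For every $r$ and every unit vector $a$, $\|Y\|_r\le K_r$ and $\|a^{\mathsf T}X\|_r\le K_r$. Moreover, $p\le n^{1/(d+2)}$.

Put

$$\bar\kappa=\{p\log(ep)\}^{1/2},\qquad \delta_n=p^{d/2}\bar\kappa\,n^{-1/2}\le n^{-1/(2d+4)}\{\log(en)\}^{1/2}.$$

Let $W$ be a list of at most $K$ tensors $a(Y)X^{\otimes j}$, with $0\le j\le3$ and $|a(y)|\le1+|y|$, that includes $X$ and $X^{\otimes2}$. The norm $\|\cdot\|$ of a list of symmetric tensors is the largest absolute value that any of them takes on unit vectors. Every linear functional $\ell$ of norm one is a convex combination of such evaluations and their negatives. Hence

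$$\|\ell(W)\|_r\le C_r,\qquad \big\|\|W\|\big\|_r\le C_rp^{3/2},\qquad \big\|\|E_nW-EW\|\big\|_r\le C_rp^{3/2}n^{-1/2}.\tag{2.1}$$

The last bound is the Marcinkiewicz–Zygmund inequality for the Frobenius norm.

ASSUMPTION 2. The standardized reduction matrix $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ equals $AA^{\mathsf T}$, where $A=f(EW)$ is $p\times m$, $q\le\min(p,m)$ and $m\le Kp$. On the ball of radius $1/K$ around the true $EW$, the map $f$ and its first two derivatives are bounded by $K$ in operator norm.

Section 3 verifies this for the five methods above. Let $A_0=f(EW)$ and $\hat A=f(E_nW)$. Let $\hat\beta=(\hat\beta_1,\ldots,\hat\beta_q)$ contain the leading left singular vectors of $\hat A$, with ties resolved by a fixed measurable rule and signs chosen arbitrarily. Then $\hat\eta=\hat\Sigma^{-1/2}\hat\beta$ is the usual estimate. The number $q$ need not be the rank of $A_0$.

Let $\Theta\subset\mathbb R^s$ be a fixed compact convex set, and let $\mathcal E=\{\eta:\|\eta^{\mathsf T}\Sigma_0\eta-I_q\|\le1/K\}$. For an $\mathbb R^s$-valued estimating function $g(\theta,u,y)$, put $g_0(\theta,\eta)=Eg(\theta,\eta^{\mathsf T}X,Y)$.

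ASSUMPTION 3. (1) The function $g$ is twice continuously differentiable in $(\theta,u)$, and $|\partial_\theta^a\partial_u^bg|\le K(1+|u|+|y|)^{d-|b|}$ for $|a|+|b|\le2$.

(2) For each $\eta\in\mathcal E$, $g_0(\cdot,\eta)$ has a zero $\theta(\eta)$ in the interior of $\Theta$, and $|g_0(\theta,\eta)|\ge|\theta-\theta(\eta)|/K$ on $\Theta$.

An example is polynomial least squares with a uniformly nonsingular Gram matrix. The model need not be correct. Define

$$J(\eta)=\partial_\theta g_0(\theta(\eta),\eta),\qquad \Phi^\star(O,\eta)=-J(\eta)^{-1}g(\theta(\eta),\eta^{\mathsf T}X,Y).$$

By Hölder's inequality, $g$ and $\partial_\theta g$ are Lipschitz in $(\theta,\eta)$ on bounded sets, as maps into $L^2(F_0)$. Part (2) gives $\|J^{-1}\|\le K$ and $|\theta(\eta')-\theta(\eta)|\le K|g_0(\theta(\eta'),\eta)|$. Therefore

$$\theta(\eta),\ J(\eta)\text{ and }\Phi^\star(\cdot,\eta)\in L^2(F_0)\text{ are bounded and }C\text{-Lipschitz on }\mathcal E.\tag{2.2}$$

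For a $p\times m$ matrix $A$, let $\lambda_1\ge\cdots\ge\lambda_{p+m}$ be the eigenvalues of its dilation

$$M(A)=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}.$$

These are the singular values of $A$, their negatives and $|p-m|$ zeros. Define

$$\rho(A)=\Big\{\sum_{k=1}^q\sum_{j\ne k}(\lambda_k-\lambda_j)^{-2}\Big\}^{-1/2},\qquad \kappa=\frac1{\sqrt n\,\rho(\hat A)},\qquad\hat\kappa=\min(\kappa,\bar\kappa),$$

with $\rho=0$ if a denominator vanishes. We call $\hat\kappa$ the *instability index*.

Let $\hat\theta$ minimize $|E_ng(\theta,\hat\eta^{\mathsf T}X,Y)|$ over $\Theta$, and let $\hat J=E_n\partial_\theta g(\hat\theta,\hat\eta^{\mathsf T}X,Y)$. A subscript $(i)$ or $(ij)$ marks a quantity computed without the indicated observations. We *align* $\hat\beta_{(i)}$ with $\hat\beta$, meaning that we choose its signs so that corresponding columns have nonnegative inner products. Our estimator is

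$$\tilde\theta=\hat\theta-I(\kappa\le\bar\kappa)\,\hat J^{-1}\bar g(\hat\theta),\qquad \bar g(\theta)=\frac1n\sum_{i=1}^ng(\theta,\hat\eta_{(i)}^{\mathsf T}X_i,Y_i).$$

2.2. *Influence function and observable remainder.* We need three lemmas. The first gives crude uniform bounds.

LEMMA 1. *Under Assumption 1, $\|E_nW-EW\|=O_P(\bar\kappa n^{-1/2})$. If Assumption 3 also holds, then, uniformly on $\Theta\times\mathcal E$, $(E_n-E)g$ and $(E_n-E)\partial_\theta g$ are $O_P(\bar\kappa n^{-1/2})$, and $(E_n-E)gg^{\mathsf T}=O_P(\delta_n)$.*

PROOF. Consider functions $h_t$, indexed by a subset of a ball of fixed radius in $\mathbb R^v$, with $\|h_t\|_2\le C$, $|h_t|\le h^*$ and $|h_t-h_{t'}|\le h^*|t-t'|$. Their uniform covering numbers are at most $(C/\varepsilon)^v$. With $L=\log(e+\|h^*\|_2)$, Corollary 5.1 of Chernozhukov, Chetverikov and Kato [11] gives

$$E\sup_t|(E_n-E)h_t|\le C\Big\{(vL/n)^{1/2}+vL\,\big\|\max_ih^*(O_i)\big\|_2/n\Big\}.$$

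Here $v\le Cp$. For the first three claims, take $h^*=C(1+|X|)^d(1+|Y|)^d$. Then $\|\max_ih^*(O_i)\|_2\le C_rn^{1/r}p^{d/2}$, and the bound is $C_r\bar\kappa n^{-1/2}(1+\delta_nn^{1/r})$. For the last claim, the envelope $2(h^*)^2$ gives $C_r(\bar\kappa n^{-1/2}+\delta_n^2n^{1/r})$. Take $r$ large. □

The second lemma is a weighted perturbation bound, in the spirit of Jirak and Wahl [17]. Its purpose is to control $\rho$ and the singular vectors by the same weighted sum of entries.

LEMMA 2. *Let $A'=A+\Delta$, and use primes for quantities associated with $A'$. Then $|\rho'-\rho|\le2\|\Delta\|$. Suppose $\rho>0$ and $\|\Delta\|\le\rho/4$. Let $b_j$ be orthonormal eigenvectors of $M(A)$, and put*

$$\omega_j=I(j\le q)+\sum_{k\le q,\,k\ne j}\frac{\rho^2}{(\lambda_k-\lambda_j)^2},\qquad Q^2=\sum_{j,l}\omega_j\omega_l\{b_j^{\mathsf T}M(\Delta)b_l\}^2.$$

*Then $\sum_j\omega_j=q+1$, and*

$$|\rho'-\rho|+\rho\sum_{k\le q}|\beta_k'\beta_k'^{\mathsf T}-\beta_k\beta_k^{\mathsf T}|\le CQ.$$

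PROOF. Every gap in the definition of $\rho$ is at least $\rho$, and changes by at most $2\|\Delta\|$ by Weyl's inequality. If $\rho>0$, it therefore grows by a factor of at most $1+2\|\Delta\|/\rho$. This gives $\rho'\le\rho+2\|\Delta\|$, which is also clear if $\rho=0$. Symmetry proves the first claim. The sum of the weights follows from the definition of $\rho$.

Fix $k\le q$ and let $|\zeta-\lambda_k|=\rho/2$. This circle encloses only the $k$th eigenvalue of each dilation, and is at distance at least $\rho/4$ from both spectra. On it, $|\zeta-\lambda_j|^{-2}\le4\omega_j/\rho^2$. So $R=\{\zeta-M(A)\}^{-1}$ satisfies

$$|R|\le C/\rho,\qquad\|RM(\Delta)\|\le1/2,\qquad|RM(\Delta)R|\le4Q/\rho^2.$$

The identity $R'-R=\{I-RM(\Delta)\}^{-1}RM(\Delta)R$ yields $|R'-R|\le8Q/\rho^2$.

Let $P_k=b_kb_k^{\mathsf T}$ and $N_k=\sum_{j\ne k}P_j/(\lambda_k-\lambda_j)$. Writing $\oint$ for $(2\pi i)^{-1}$ times the contour integral,

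$$P_k'-P_k=\oint(R'-R),\qquad(\lambda_k'-\lambda_k)P_k'=\oint(\zeta-\lambda_k)(R'-R),\qquad N_k=\oint\frac R{\zeta-\lambda_k}.$$

These give in turn $|P_k'-P_k|\le4Q/\rho$, $|\lambda_k'-\lambda_k|\le2Q$ and $|N_k'-N_k|\le CQ/\rho^2$. Now $\beta_k\beta_k^{\mathsf T}$ is twice the upper left block of $P_k$. Also, $1/\rho=(\sum_{k\le q}|N_k|^2)^{1/2}$, so $|1/\rho'-1/\rho|\le CQ/\rho^2$. Since $\rho'\le2\rho$, the result follows. □

Choose a ball $\mathcal B$ around $EW$, of small fixed radius, such that $E_nW\in\mathcal B$ implies $\hat\Sigma\succeq I_p/(2K)$ and $\hat\eta\in\mathcal E$. By (2.1), the average of $W$ over a sample of size $n$, $n-1$ or $n-2$ leaves $\mathcal B$ with probability smaller than every power of $n$. In the rest of this subsection, we replace $(\hat A,\hat\Sigma)$ by $(A_0,\Sigma_0)$ for any sample where this happens. This changes the procedure with probability $o(1)$.

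Attach to each such sample the pair $x=(\hat\beta,\hat\Sigma)$ and the weight

$$\phi=\min\big[\{\sqrt n\,\rho(\hat A)-(2\bar\kappa)^{-1}\}_+,\ \delta_n^{-1}\big].$$

For the full sample,

$$1/\phi\le2\hat\kappa+\delta_n\quad\text{on }\{\kappa\le\bar\kappa\}.\tag{2.3}$$

For two pairs $x=(\beta,\Sigma)$ and $x'=(\beta',\Sigma')$, let

$$\operatorname{dist}(x,x')=\sum_{k\le q}|\beta_k\beta_k^{\mathsf T}-\beta_k'\beta_k'^{\mathsf T}|+\|\Sigma^{-1/2}-\Sigma'^{-1/2}\|.$$

This is bounded and does not depend on signs. After alignment, $|\beta-\beta'|+|\eta-\eta'|\le C\operatorname{dist}(x,x')$.

The reduction itself need not be stable under deletion of an observation. The third lemma shows that it becomes stable after multiplication by $\phi$.

LEMMA 3. *Suppose Assumptions 1 and 2 hold. Let $(x,\phi)$ belong to a sample of size $n$ or $n-1$, and $(x',\phi')$ to that sample with one observation deleted. Then*

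$$E\big[(\phi-\phi')^2+(\phi\vee\phi')^2\operatorname{dist}(x,x')^2\big]\le C/n.$$

PROOF. Let $W$ belong to the deleted observation. Consider the event that both sample averages lie in $\mathcal B$ and $\|W\|\le p^{3/2}n^{1/20}$. Its complement has probability $O(n^{-2})$, and the integrand never exceeds $C\delta_n^{-2}\le Cn$. We may therefore work on this event.

Let $\bar W'$ be the average over the smaller sample and $n_1$ the size of the larger one. Since $p\le n^{1/5}$, Taylor's theorem gives

$$\Delta=\hat A-\hat A'=n_1^{-1}Df(\bar W')[W-\bar W']+O(n^{-1})\tag{2.4}$$

in operator norm, and $\sqrt n\|\Delta\|=o(1/\bar\kappa)$. If $\phi\vee\phi'>0$, the first part of Lemma 2 shows that, for large $n$, $\|\Delta\|\le\rho(\hat A')/4$ and $\phi\vee\phi'\le2\sqrt n\rho(\hat A')$. Apply the second part with base point $\hat A'$. It bounds the integrand by

$$CnQ^2+C\delta_n^{-2}(1+\|W\|)^2/n^2.$$

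Given the smaller sample, the weights $\omega_j$ and vectors $b_j$ are fixed. By (2.1) and (2.4), each entry in $Q$ has conditional second moment at most $C/n^2$ on the event considered. The first term thus contributes $C/n$. So does the second, because $\delta_n^2\ge p^3/n$. □

THEOREM 1. *Suppose Assumptions 1–3 hold. Then there are a nonrandom $\bar\eta\in\mathcal E$, depending on $n$ and $F_0$, and a random diagonal sign matrix $\hat\sigma$, such that $|\hat\eta-\bar\eta\hat\sigma|=O_P(\hat\kappa+\delta_n)$ and*

$$\sqrt n\{\tilde\theta-\theta(\hat\eta)\}=\frac1{\sqrt n}\sum_{i=1}^n\Phi^\star(O_i,\bar\eta\hat\sigma)+O_P(\hat\kappa+\delta_n).\tag{2.5}$$

*In particular, $\tilde\theta-\theta(\hat\eta)=O_P\{(1+\hat\kappa)n^{-1/2}\}$.*

PROOF. *Step 1: construction of $\bar\eta$.* Put $\Pi_k=\hat\beta_k\hat\beta_k^{\mathsf T}$. Lemma 3 and the Efron–Stein inequality give $\operatorname{var}(\phi)\le C$ and $E|\phi\Pi_k-E(\phi\Pi_k)|^2\le C$. Mark quantities from an independent copy of the sample by $\circ$. Since

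$$\phi(\Pi_k-\Pi_k^\circ)=(\phi\Pi_k-\phi^\circ\Pi_k^\circ)+(\phi^\circ-\phi)\Pi_k^\circ,$$

we have $E\phi^2\sum_k|\Pi_k-\Pi_k^\circ|^2\le C$. Fix a value $\bar\beta$ of $\hat\beta^\circ$ for which the conditional expectation obeys this bound. Let $\bar x=(\bar\beta,\Sigma_0)$ and $\bar\eta=\Sigma_0^{-1/2}\bar\beta$, and let $\hat\sigma$ align $\bar\beta$ with $\hat\beta$. Using $\phi\le\delta_n^{-1}$ and (2.1) for the covariance term, we obtain

$$E\phi^2\operatorname{dist}(x,\bar x)^2\le C.\tag{2.6}$$

With (2.3), this proves the first claim on $\{\kappa\le\bar\kappa\}$. Elsewhere the claim is trivial, since $\hat\kappa=\bar\kappa\ge1$.

*Step 2: the leave-one-out sum.* Let $V=n^{-1}\sum_i\Phi^\star(O_i,\hat\eta_{(i)})$. We show that

$$\phi\,\{V-E_n\Phi^\star(\cdot,\bar\eta\hat\sigma)\}=O_P(n^{-1/2}).\tag{2.7}$$

The signs of $\hat\eta_{(i)}$ depend on $O_i$, so we first encode all signs at once. For $x=(\beta,\Sigma)$ and $\eta=\Sigma^{-1/2}\beta$, define

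$$e(\beta)=2^{-q/2}\bigotimes_{k=1}^q\binom1{\beta_k},\qquad\Psi_x(\cdot)=\sum_\sigma\Phi^\star(\cdot,\eta\sigma)\,e(\beta\sigma)^{\mathsf T},$$

where the sum is over the $2^q$ sign matrices. The map $e$ is Lipschitz and the vectors $e(\beta\sigma)$ are orthonormal. Thus $\Psi_xe(\beta)=\Phi^\star(\cdot,\eta)$. The function $\Psi_x$ has mean zero and does not depend on signs. By (2.2), it is bounded in $L^2(F_0)$ and Lipschitz with respect to $\operatorname{dist}$.

Let $U=\phi(\Psi_x-\Psi_{\bar x})$. With norms in $L^2(F_0)$, (2.6) and Lemma 3 give

$$E\|U_{(i)}\|^2\le C,\qquad E\|U_{(i)}-U_{(ij)}\|^2\le C/n.$$

We now use the classical covariance argument for deleted estimates (Devroye and Wagner [14]); its Gaussian counterpart is the second-order Stein formula (Bellec and Zhang [6]). For $i\ne j$,

$$E\langle U_{(i)}(O_i),U_{(j)}(O_j)\rangle=E\big\langle(U_{(i)}-U_{(ij)})(O_i),\,(U_{(j)}-U_{(ij)})(O_j)\big\rangle,$$

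because each additional term vanishes on integrating out $O_i$ or $O_j$. The right side is at most $C/n$. Hence

$$n^{-1}\sum_iU_{(i)}(O_i)=O_P(n^{-1/2}).\tag{2.8}$$

Put

$$\epsilon_i=|\phi-\phi_{(i)}|+(\phi\vee\phi_{(i)})\operatorname{dist}(x,x_{(i)}),\qquad h_i=(1+|\hat\eta_{(i)}^{\mathsf T}X_i|+|\bar\eta^{\mathsf T}X_i|+|Y_i|)^d.$$

Then $E\epsilon_i^2\le C/n$. Also $Eh_i^2\le C$, since $h_i$ does not depend on signs. Replacing $\phi_{(i)}$ by $\phi$, and $e(\hat\beta)$ by $e(\hat\beta_{(i)})$ in the term involving $x_{(i)}$, gives

$$U_{(i)}(O_i)e(\hat\beta)=\phi\,\Phi^\star(O_i,\hat\eta_{(i)})-\phi\,\Psi_{\bar x}(O_i)e(\hat\beta)+O(\epsilon_ih_i).$$

The errors average to $O_P(n^{-1/2})$. Finally, $E_n\Psi_{\bar x}=O_P(n^{-1/2})$, and $\phi|e(\hat\beta)-e(\bar\beta\hat\sigma)|=O_P(1)$ by (2.6). Averaging and applying (2.8) proves (2.7).

*Step 3: the estimator.* Write $\theta_n=\theta(\hat\eta)$ and $J_n=J(\hat\eta)$. The definition of $\hat\theta$ gives $|g_0(\hat\theta,\hat\eta)|\le2\sup|(E_n-E)g|$. So Lemma 1 and Assumption 3 yield

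$$|\hat\theta-\theta_n|+|\hat J-J_n|=O_P(\bar\kappa n^{-1/2}).\tag{2.9}$$

The leading term in (2.5) is $O_P(1)$, as $\hat\sigma$ takes only $2^q$ values. Thus (2.9) proves (2.5) on $\{\kappa>\bar\kappa\}$.

Now work on $\{\kappa\le\bar\kappa\}$, and let $r_n^2=n^{-1}\sum_i|\hat\eta_{(i)}-\hat\eta|^2$. Lemma 3 gives $\phi r_n=O_P(n^{-1/2})$. In the $i$th summand of $\bar g(\theta_n)$, compare $\theta_n$ with $\theta(\hat\eta_{(i)})$ and $J_n$ with $J(\hat\eta_{(i)})$. By (2.2), each difference contributes at most $Ch_i|\hat\eta_{(i)}-\hat\eta|$. Therefore

$$\bar g(\theta_n)=-J_nV+O_P(r_n).$$

Lemma 1 and its envelope $h^*$ give $\partial_\theta\bar g(\theta_n)=J_n+O_P(\bar\kappa n^{-1/2}+p^{d/2}r_n)$. The second derivative of $\bar g$ is bounded by $Cn^{-1}\sum_ih_i=O_P(1)$. Using (2.9) and $\delta_n\to0$, we get

$$\bar g(\hat\theta)=J_n(\hat\theta-\theta_n-V)+O_P(r_n+\bar\kappa^2/n).$$

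By (2.3) and (2.7), $V=O_P(\bar\kappa n^{-1/2})$. Another use of (2.9) gives $\tilde\theta-\theta_n=V+O_P(r_n+\bar\kappa^2/n)$. Since $\bar\kappa^2/\sqrt n\le\delta_n$, (2.5) follows from (2.3) and (2.7). □

2.3. *Relation to population parameters.* Let $\lambda_{0j}$ be the eigenvalues of $M(A_0)$. Let $\beta_0$ and $v_0$ contain $q$ leading left and right singular vectors of $A_0$, and put $\eta_0=\Sigma_0^{-1/2}\beta_0$. The influence function of $A$ is $A^\star=Df(EW)[W-EW]$. By Lemma 1,

$$\|\hat A-A_0\|=O_P(\bar\kappa n^{-1/2}),\qquad\|\hat A-A_0-E_nA^\star\|=O_P(\bar\kappa^2/n),\tag{2.10}$$

and the same bounds hold for $\hat\Sigma^{-1/2}$. We first recover (1.1), now with growing dimension and shrinking gaps.

COROLLARY 1. *Suppose Assumptions 1–3 hold, $\hat\beta$ is aligned with $\beta_0$, and $\gamma_n=\min_{k\le q}(\lambda_{0k}-\lambda_{0,k+1})$ satisfies $n^{1/4}\gamma_n/\bar\kappa\to\infty$. Then $\tilde\theta-\theta_0=E_nT^\star+o_P(n^{-1/2})$.*

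PROOF. Weyl's inequality gives $\kappa^2=O_P\{p/(n\gamma_n^2)\}=o_P(1)$. The expansion of a simple eigenvector, together with (2.10), gives $|\hat\eta-\eta_0|=o_P(n^{-1/4})$ and

$$\hat\eta-\eta_0=E_n\eta^\star+O_P\{\bar\kappa^2/(n\gamma_n^2)\}=E_n\eta^\star+o_P(n^{-1/2}).$$

The second derivatives of $g_0$ are bounded. Expanding $g_0(\theta(\hat\eta),\hat\eta)=0$ therefore yields $\theta(\hat\eta)-\theta_0=D\operatorname{vec}(E_n\eta^\star)+o_P(n^{-1/2})$, where $D=-J(\eta_0)^{-1}\partial g_0/\partial\operatorname{vec}(\eta)^{\mathsf T}$.

For each fixed $\sigma$, (2.2) gives $E_n\{\Phi^\star(\cdot,\bar\eta\sigma)-\Phi^\star(\cdot,\eta_0)\}=O_P(|\bar\eta\sigma-\eta_0|n^{-1/2})$. Since $\bar\eta\hat\sigma-\eta_0=o_P(1)$, the result follows from (2.5). □

For fixed $F_0$ satisfying our assumptions and those of [19], $\tilde\theta$ and $\hat\theta$ are thus asymptotically equivalent. The next corollary allows arbitrary ties among the first $q$ eigenvalues.

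COROLLARY 2. *Suppose Assumptions 1–3 hold, $EX=0$, $\operatorname{span}(\eta_0)=\mathcal S_{Y|X}$, $E(X\mid\eta_0^{\mathsf T}X)$ is linear, and $n^{1/4}(\lambda_{0q}-\lambda_{0,q+1})/\bar\kappa\to\infty$. Then $\eta^\dagger=\eta_0\eta_0^{\mathsf T}\Sigma_0\hat\eta$ is a basis of $\mathcal S_{Y|X}$ with probability tending to one, and $\theta(\hat\eta)-\theta(\eta^\dagger)=o_P(n^{-1/2})$.*

PROOF. The Davis–Kahan theorem and (2.10) give $|\hat\eta-\eta^\dagger|=o_P(n^{-1/4})$. Hence $\eta^\dagger$ has rank $q$ and lies in $\mathcal E$ with probability tending to one. For every fixed $h$ with $\eta_0^{\mathsf T}\Sigma_0h=0$,

$$E(h^{\mathsf T}X\mid\eta_0^{\mathsf T}X,Y)=E(h^{\mathsf T}X\mid\eta_0^{\mathsf T}X)=0.$$

So the derivative of $g_0(\theta,\cdot)$ at $\eta^\dagger$ vanishes in the direction $\hat\eta-\eta^\dagger$. Consequently,

$$|\theta(\hat\eta)-\theta(\eta^\dagger)|\le K|g_0(\theta(\eta^\dagger),\hat\eta)|\le C|\hat\eta-\eta^\dagger|^2.\qquad\square$$

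**3. Instability indices for reduction functionals.** In this section, we verify Assumption 2 and bound $\hat\kappa$. Let $Z=\Sigma^{-1/2}(X-EX)$. For fixed slices $J_1,\ldots,J_H$ of the response, let $p_h=P(Y\in J_h)$. Let $\tilde D$ be the standardized vector of the first $H-1$ slice indicators, and put $N=E(Z\tilde D^{\mathsf T})$.

PROPOSITION 1. *Suppose Assumption 1 holds and the $p_h$ are bounded away from zero. For $q\le\min(p,m)$, Assumption 2 holds with the following matrices.*

(1) *For SIR, $A=N$.*

(2) *For SAVE, $A$ is the row of blocks $p_h^{1/2}\{I_p-\operatorname{var}(Z\mid Y\in J_h)\}$.*

(3) *For DR, $A/\sqrt2$ is the row of blocks $p_h^{1/2}E(ZZ^{\mathsf T}-I_p\mid Y\in J_h)$, $NN^{\mathsf T}$ and $\operatorname{vec}(N)^{\mathsf T}\otimes N$.*

(4) *For PHD, $A=E(\varepsilon ZZ^{\mathsf T})$, where $\varepsilon$ is $Y-EY$ for y-PHD and the least squares residual for r-PHD.*

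PROOF. In each case $AA^{\mathsf T}$ is the standardized matrix in Section 4 of [19], and $m=O(p)$. Each $A$ is built from moments of the permitted form by bounded multilinear operations, powers of the $p_h$, and inverse square roots of uniformly positive definite matrices. The last operation has bounded derivatives in operator norm, because $S^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(S+tI)^{-1}dt$. □

A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centered normal variables, with variance 2 on the diagonal and 1 elsewhere. For a symmetric matrix with its own eigenvalues $\mu_1\ge\mu_2\ge\cdots$, put $S_k=\sum_{j\ne k}(\mu_k-\mu_j)^{-2}$. The next lemma shows that pure noise is the worst case. The comparison in its proof is a form of the gap monotonicity of Aggarwal and Huang [1].

LEMMA 4. *Let $G$ be a $\nu\times\nu$ GOE matrix and let $k$ be fixed. Then $S_k(B+G)=O_P(\nu^{1/3})$, uniformly over $\nu\ge k$ and nonrandom symmetric $B$.*

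PROOF. Suppose first that $B$ has distinct eigenvalues. The spectrum of $B+G$ has the law at time one of

$$d\mu_i=\sqrt2\,dw_i+\sum_{j\ne i}(\mu_i-\mu_j)^{-1}dt,$$

started at the spectrum of $B$, where the $w_i$ are independent Brownian motions. This equation has a unique strong solution, without collisions (Anderson, Guionnet and Zeitouni [3], Section 4.3). The gap $y_i=\mu_i-\mu_{i+1}$ has drift

$$\frac2{y_i}-\sum_{j\ne i,i+1}\frac{y_i}{(\mu_i-\mu_j)(\mu_{i+1}-\mu_j)},$$

which is nondecreasing in every other gap.

Run the equation from the spectra of $B$ and $\varepsilon B$, $0<\varepsilon<1$, with the same Brownian motions. By the mean value formula, the difference of the two gap vectors solves a linear ordinary differential equation. Its coefficient matrix is continuous in time and nonnegative off the diagonal. The difference starts nonnegative and so remains nonnegative. Thus $1/S_k(B+G)$ is stochastically larger than $1/S_k(\varepsilon B+G)$. Since $1/S_k$ is continuous for $\nu\ge2$, we may let $\varepsilon\to0$ and then allow any $B$. It remains to treat $B=0$ and $\nu\to\infty$.

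Put $t_j=\nu^{1/6}(2\sqrt\nu-\mu_j)$. The vector $(t_1,\ldots,t_{k+1})$ converges in law to a vector with almost surely distinct entries (Ramírez, Rider and Virág [25]). Moreover,

$$E\#\{j:t_j\le t\}\le C(1+t^{3/2}),\qquad t\ge0.\tag{3.1}$$

For the Gaussian unitary ensemble, (3.1) holds because the mean spectral distribution function is within $C/\nu$ of the semicircle law (Götze and Tikhomirov [16]). That ensemble is distributed as the even-numbered points in the union of independent GOE spectra of sizes $\nu$ and $\nu+1$ (Forrester and Rains [15]). So the GOE count is at most one plus twice the unitary count, which gives (3.1).

When $|t_k|\le T$ and the adjacent gaps exceed $1/T$, we have $\nu^{-1/3}S_k\le C_T\sum_j\{1+(t_j)_+\}^{-2}$. The right side has bounded expectation by (3.1). Taking $T$ large completes the proof. □

LEMMA 5. *Let $p\le n^{1/5}$ and $m\le Kp$. Let $L_1,\ldots,L_n$ be i.i.d. centered $p\times m$ matrices whose entries have $L^r$ norms at most $C_r$ for every $r$. There is a coupling with a centered Gaussian matrix $\Xi$, with the covariance of $L_1$, such that $|n^{-1/2}\sum_iL_i-\Xi|=o_P(p^{-1/6})$.*

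PROOF. For i.i.d. centered vectors in $\mathbb R^v$ of norm at most $b$, the normalized sum is within $5\sqrt v\,b(1+\log n)/\sqrt n$ of its Gaussian counterpart in quadratic Wasserstein distance (Zhai [26]). Truncate at $|L_i|\le pn^{1/100}$ and recenter. The probability of any truncation, and the changes in mean and covariance, are smaller than every power of $n$. Apply the bound with $v=pm$, and note that $p^{13/6}n^{1/100-1/2}\log n\to0$. □

Call a random matrix $L$ *nondegenerate* on a linear space $\mathcal V$ if $\operatorname{var}\{\operatorname{tr}(B^{\mathsf T}L)\}\ge|B|^2/K$ for all $B\in\mathcal V$.

THEOREM 2. *Suppose Assumptions 1 and 2 hold.*

(1) *If $\lambda_{0q}-\lambda_{0,q+1}\ge1/K$ and $\beta_0^{\mathsf T}A^\star v_0$ is nondegenerate on the symmetric $q\times q$ matrices, then $\hat\kappa=O_P(1)$.*

(2) *If $m$ is fixed, as for SIR, and $A^\star$ is nondegenerate on $\mathbb R^{p\times m}$, then $\hat\kappa=O_P(1)$.*

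(3) *If $f$ takes symmetric values, as for PHD, and $A^\star$ is nondegenerate on the symmetric matrices, then $\hat\kappa=O_P(p^{1/6})$.*

PROOF. Since $\hat\kappa\le\bar\kappa$, we may assume $p\to\infty$. By (2.10) and Lemma 5,

$$\sqrt n\hat A=\sqrt nA_0+\Xi+o_P(p^{-1/6})$$

in operator norm. By the first part of Lemma 2, the remainder is negligible for $\sqrt n\rho(\hat A)$. A nondegenerate Gaussian matrix is a fixed positive multiple of a standard one plus an independent Gaussian matrix. We condition on the latter and rescale.

(1) Write $M(\hat A)$ in an eigenbasis of $M(A_0)$, partitioned after the $q$th coordinate. Deleting an off-diagonal block of norm $\varepsilon$ changes the eigenvalues by at most $\varepsilon^2/\gamma$ when the spectra of the diagonal blocks are $\gamma$ apart (Mathias [24]). So the first $q$ eigenvalues agree up to $o_P(n^{-1/2})$ with those of the symmetric part of $\beta_0^{\mathsf T}\hat Av_0$. Lemma 4 with $\nu=q$ shows that their mutual gaps contribute $O_P(1)$ to $\kappa^2$. The other gaps contribute $O_P(p/n)$.

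(2) It suffices to treat $L=B+G$, where $G$ has i.i.d. standard normal entries. After rotations, $B$ is rectangular diagonal with entries $a_1,\ldots,a_m$. By the central limit theorem, we may couple so that $G^{\mathsf T}G=pI_m+\sqrt p\,G'+o_P(\sqrt p)$, where $G'$ is a GOE matrix independent of the first $m$ rows of $G$. Put

$$r_j=(a_j^2+p)^{1/2},\qquad\Upsilon_{jl}=\frac{a_jG_{jl}+a_lG_{lj}+\sqrt p\,G'_{jl}}{r_j+r_l}.$$

The entries $\Upsilon_{jl}$, $j\le l$, are independent normal variables with variances in $[1/4,1]$, and

$$L^{\mathsf T}L=\{\operatorname{diag}(r)+\Upsilon\}^2+o_P(\sqrt p).$$

The eigenvalues of $\operatorname{diag}(r)+\Upsilon$ are at least $\sqrt p-O_P(1)$. They therefore agree with the singular values of $L$ up to $o_P(1)$. Their reciprocal gaps are $O_P(1)$ by Lemma 4 with $\nu=m$. The remaining $p$ eigenvalues of $M(L)$ are nonpositive, and contribute $O_P(1)$ to $\rho(L)^{-2}$.

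(3) It suffices to treat $L=B+G$ with $G$ a GOE matrix. Let $\mu_j$ be its eigenvalues and $\mu_j^-=-\mu_{p+1-j}$. The spectrum of $M(L)$ is the union of these two lists. By symmetry, consider an eigenvalue $\mu_k$ that is among the $q$ largest of the union. Then $k\le q$ and $\mu_k\ge\mu_q^-$, so its contribution to $\rho(L)^{-2}$ is at most

$$S_k(L)+S_q(-L)+\sum_{j\le q}(\mu_k-\mu_j^-)^{-2}.$$

Lemma 4 bounds the first two terms.

For the last term, take $p>2q$, and condition on the eigenvectors and on all eigenvalues except $\mu_k$. Between its neighbors, $\mu_k$ has density

$$\pi(x)\propto e^{-(x-a)^2/4}\prod_{j\ne k}|x-\mu_j|$$

for some $a$. Thus $(\log\pi)''=-1/2-S(x)$, where $S(x)=\sum_{j\ne k}(x-\mu_j)^{-2}$. Suppose $S(x)\le T$ with $T\ge1$, and let $|t|\le1/(2\sqrt T)$. Then $x\pm t$ lie in the support and $S(x\pm t)\le4T$. It follows that $\pi(x+t)\pi(x-t)\ge e^{-2}\pi(x)^2$. Integrating $\pi(x+t)+\pi(x-t)$ gives $\pi(x)\le e\sqrt T$. Consequently,

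$$P\{|\mu_k-\mu_j^-|\le\varepsilon,\ S_k(L)\le T\}\le2e\varepsilon\sqrt T.$$

Take $T$ to be a large multiple of $p^{1/3}$, and then $\varepsilon$ a small multiple of $p^{-1/6}$. □

Nondegeneracy follows from noise in the response. For either form of PHD with normal $X$, $A^\star$ is $Y(ZZ^{\mathsf T}-I_p)$ plus a function of $X$. If $\operatorname{var}(Y\mid X)\ge c$, conditioning on $X$ gives the variance bound $2c|B|^2$. For SIR, $A^\star$ is $Z\tilde D^{\mathsf T}$ plus a function of $X$ plus a function of the slice. If $P(Y\in J_h\mid X)\ge c$ for all $h$, writing the conditional variance as a sum over pairs of slices gives the bound $c^2|B|^2$.

**4. Post dimension reduction inference.** We now construct confidence intervals and show that the order in Theorem 2(3) is optimal.

4.1. *Confidence interval.* For a unit vector $c\in\mathbb R^s$, let

$$\tau^2(\eta)=\operatorname{var}\{c^{\mathsf T}\Phi^\star(O,\eta)\},\qquad\hat\tau^2=E_n\{c^{\mathsf T}\hat J^{-1}g(\hat\theta,\hat\eta^{\mathsf T}X,Y)\}^2.$$

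With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, consider the interval

$$I_\ell=c^{\mathsf T}\tilde\theta\pm n^{-1/2}(z_{\alpha/2}\hat\tau+\ell\hat\kappa).$$

A data-dependent choice of signs is itself a selection. We therefore multiply the columns of $\hat\beta$ by independent fair signs. This has no effect on coverage when a sign change only changes the sign of the coefficient and its estimate, as in polynomial least squares.

THEOREM 3. *Suppose Assumptions 1–3 hold, $\tau\ge1/K$ on $\mathcal E$, and the signs are randomized. For each $\varepsilon>0$ there is a constant $\ell$ such that*

$$\liminf_{n\to\infty}\inf_{F_0}P\{c^{\mathsf T}\theta(\hat\eta)\in I_\ell\}\ge1-\alpha-\varepsilon,$$

*where the infimum is over the distributions satisfying the assumptions. For any sequence $\ell=\ell_n\to\infty$, the bound holds with $\varepsilon=0$. If also $\ell_n\hat\kappa\to0$ in probability, the coverage tends to $1-\alpha$.*

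PROOF. Lemma 1, (2.2) and (2.9) give $\hat\tau=\tau(\hat\eta)+O_P(\delta_n)$. By Theorem 1, this is $\tau(\bar\eta\hat\sigma)+O_P(\hat\kappa+\delta_n)$. With randomized signs, $\hat\sigma$ can be taken uniform and independent of the data. So Lyapunov's theorem shows that

$$Z_n=n^{-1/2}\sum_ic^{\mathsf T}\Phi^\star(O_i,\bar\eta\hat\sigma)/\tau(\bar\eta\hat\sigma)$$

is asymptotically standard normal. By (2.5),

$$\sqrt n\,|c^{\mathsf T}\{\tilde\theta-\theta(\hat\eta)\}|-z_{\alpha/2}\hat\tau=\tau(\bar\eta\hat\sigma)(|Z_n|-z_{\alpha/2})+R_n,$$

where $|R_n|\le\xi_n(\hat\kappa+\delta_n)$ and $\xi_n$ is uniformly tight. Choose $\ell$ with $\limsup_n\sup_{F_0}P(\xi_n>\ell)\le\varepsilon$. The interval covers whenever $\xi_n\le\ell$ and $|Z_n|\le z_{\alpha/2}-K\ell\delta_n$. This proves the first claim, and the second follows by monotonicity in $\ell$. In the last case, both $R_n$ and $\ell_n\hat\kappa$ are $o_P(1)$. □

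The length of $I_\ell$ is $O_P\{(1+\ell\hat\kappa)n^{-1/2}\}$. A fixed $\ell$ depends on the constants in the assumptions. A slowly diverging $\ell_n$ needs no knowledge of them.

4.2. *Lower bound.* Take y-PHD with $q=1$, $g(\theta,u,y)=yu^2-\theta$ and $\Theta=[-1,1]$. For a unit vector $v$, let $F_{v,\gamma}$ be the law under which

$$P(Y=\pm1)=1/2,\qquad X\mid Y\sim N(0,I_p+\gamma Yvv^{\mathsf T}).$$

Here $\Sigma_0=I_p$, $A_0=\gamma vv^{\mathsf T}$ and $\theta(\eta)=\gamma(v^{\mathsf T}\eta)^2$. For small $\gamma$, Assumptions 1–3 hold with $d=3$. Write $X=(I_p+\gamma Yvv^{\mathsf T})^{1/2}Z_0$, with $Z_0$ standard normal and independent of $Y$. For symmetric $B$, $\operatorname{tr}(BA^\star)$ differs from $Y(Z_0^{\mathsf T}BZ_0-\operatorname{tr}B)$ by $O(\gamma|B|)$ in $L^2$. So Theorem 2(3) applies, and $\tilde\theta$ has error $O_P(p^{1/6}n^{-1/2})$.

THEOREM 4. *Let $p\to\infty$ with $p\le n^{1/5}$.*

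(1) *For every $\varepsilon>0$ there are $w,c_0>0$ such that, with $\gamma=(p^{1/2}+wp^{1/6})n^{-1/2}$,*

$$\liminf_{n\to\infty}\inf_{T_n}\sup_vP_{v,\gamma}\{|T_n-\theta(\hat\eta)|>c_0p^{1/6}n^{-1/2}\}\ge1-\varepsilon,$$

*where the infimum is over all estimators.*

(2) *When $\gamma=0$, $|\hat\theta-\theta(\hat\eta)|=\{2+o_P(1)\}(p/n)^{1/2}$.*

PROOF. Put $\vartheta=\sqrt n\gamma$. Within each class, the sample mean and covariance have errors $O_P\{(p/n)^{1/2}\}$ in Euclidean and operator norm. Since $\gamma=O\{(p/n)^{1/2}\}$, the matrix $\hat L=\sqrt n\hat A$ satisfies

$$\begin{aligned}\hat L&=\sqrt nE_n\{Y(XX^{\mathsf T}-I_p)\}+O_P(p/\sqrt n)\\&=\vartheta vv^{\mathsf T}+\sqrt nE_n\{Y(Z_0Z_0^{\mathsf T}-I_p)\}+O_P(p/\sqrt n).\end{aligned}\tag{4.1}$$

By Lemma 5, we may couple so that $\hat L=\vartheta vv^{\mathsf T}+G+o_P(p^{-1/6})$, with $G$ a GOE matrix. If $\gamma=0$, then $\theta(\hat\eta)=0$ and $\sqrt n|\hat\theta|=\|\hat L\|+O_P(1)$. This proves (2).

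For (1), we use two results of Bloemendal and Virág [8]. For each fixed $w$, the two largest eigenvalues of $(p^{1/2}+wp^{1/6})vv^{\mathsf T}+G$, centered at $2\sqrt p$ and multiplied by $p^{1/6}$, converge jointly in law. The limit for the largest one tends to $+\infty$ in probability as $w\to\infty$.

We can therefore choose $t$, then $w$, and then $t'$, so that the following hold together with limiting probability at least $1-\varepsilon/2$:

$$\begin{gathered}\max\{\mu_1(\sqrt p\,vv^{\mathsf T}+G),\,-\mu_p(G)\}\le2\sqrt p+tp^{-1/6},\\ \mu_1(\hat L)\ge2\sqrt p+(t+2)p^{-1/6},\qquad\Gamma:=\mu_1(\hat L)-\mu_2(\hat L)\le t'p^{-1/6}.\end{gathered}$$

Let $b_1,b_2$ be the top eigenvectors of $\hat L$. On this event, apart from a set of probability $o(1)$, the top eigenvalue is the largest in absolute value, so $\hat\beta=\pm b_1$. Evaluating the coupling at $b_1$ gives

$$\mu_1(\hat L)\le\mu_1(\sqrt p\,vv^{\mathsf T}+G)+wp^{1/6}(v^{\mathsf T}b_1)^2+o_P(p^{-1/6}).$$

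Hence, there,

$$(v^{\mathsf T}b_1)^2\ge p^{-1/3}/w,\qquad\sqrt n\,\theta(\hat\eta)=\vartheta(v^{\mathsf T}b_1)^2+O_P(p/\sqrt n).\tag{4.2}$$

Give $v$ the uniform prior on the sphere. Up to terms free of $v$, the log likelihood is

$$\frac{n\gamma}{2(1-\gamma^2)}\,v^{\mathsf T}E_n\{(Y-\gamma)(XX^{\mathsf T}-I_p)\}v=\frac\vartheta2\,v^{\mathsf T}(\hat L+\Delta)v.$$

The matrix $\Delta$ is a statistic, and (4.1) gives $\vartheta\|\Delta\|=O_P(p^{3/2}/\sqrt n)=o_P(1)$.

Condition on the data and on the component of $v$ orthogonal to $b_1,b_2$. Write $(v^{\mathsf T}b_1,v^{\mathsf T}b_2)=r(\cos\varphi,\sin\varphi)$, where $r$ is now fixed. When $\vartheta\|\Delta\|\le1$, the density of $\varphi$ is within a constant factor of the density proportional to $\exp(a\cos^2\varphi)$, with $a=\vartheta r^2\Gamma/2$. It is therefore at most $C(1+a)^{1/2}$.

For an interval $I$, the set $\{\varphi:\cos^2\varphi\in I\}$ has measure at most $C|I|^{1/2}$. So the conditional probability that $|\sqrt nT_n-\vartheta r^2\cos^2\varphi|\le2c_0p^{1/6}$ is at most

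$$C\Big[c_0p^{1/6}\Big(\frac1{\vartheta r^2}+\frac\Gamma2\Big)\Big]^{1/2}\le C\{c_0(w+t')\}^{1/2},$$

provided $r^2\ge p^{-1/3}/w$ and $\Gamma\le t'p^{-1/6}$. These conditions, like $\vartheta\|\Delta\|\le1$, depend only on the conditioning variables. Choose $c_0$ to make the bound at most $\varepsilon/2$. By (4.2), the Bayes probability that $|T_n-\theta(\hat\eta)|\le c_0p^{1/6}n^{-1/2}$ is at most $\varepsilon+o(1)$, uniformly in $T_n$. □

Apply part (1) to the midpoint of any interval with uniform coverage $1-\alpha$. For some $v$, its length exceeds $2c_0p^{1/6}n^{-1/2}$ with probability at least $1-\alpha-\varepsilon-o(1)$. The length in Theorem 3, with fixed $\ell$, thus has the optimal worst-case order for y-PHD.

**5. Conclusions.** For smooth estimating equations, under the moment and dimension conditions of Section 2, inference after a full-sample reduction does not need distinct eigenvalues, a minimal signal or the correct structural dimension. The effect of their failure on inference for $\theta(\hat\eta)$ is controlled by one observable index. With nondegenerate noise, the worst-case cost is a constant factor for SIR and at most of order $p^{1/6}$ for PHD, and the latter order is attained by y-PHD.

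Several questions remain open. When $\hat\kappa$ does not vanish, (2.5) is an error bound rather than a limit law, and the intervals may be conservative. For SAVE and DR with no gap after the $q$th eigenvalue, the intervals are valid, but our only worst-case bound on $\hat\kappa$ is $\bar\kappa$. We do not claim that the range of $p$ is optimal, and we have not treated nondifferentiable or overidentified estimating equations.

## REFERENCES

[1] AGGARWAL, A. and HUANG, J. (2023). Strong characterization for the Airy line ensemble. arXiv:2308.11908.

[2] AGTERBERG, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

[3] ANDERSON, G. W., GUIONNET, A. and ZEITOUNI, O. (2010). *An Introduction to Random Matrices*. Cambridge Univ. Press, Cambridge.

[4] ANDERSON, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Stat.* **34** 122–148.

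[5] BAYLE, P., BAYLE, A., JANSON, L. and MACKEY, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33**.

[6] BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

[7] BERK, R., BROWN, L., BUJA, A., ZHANG, K. and ZHAO, L. (2013). Valid post-selection inference. *Ann. Statist.* **41** 802–837.

[8] BLOEMENDAL, A. and VIRÁG, B. (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* **156** 795–825.

[9] CATTANEO, M. D., JANSSON, M. and MA, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* **86** 1095–1122.

[10] CHANG, W. and KUCHIBHOTLA, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[11] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

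[12] CHOI, Y., TAYLOR, J. and TIBSHIRANI, R. (2017). Selecting the number of principal components: Estimation of the true rank of a noisy matrix. *Ann. Statist.* **45** 2590–2617.

[13] COOK, R. D. and WEISBERG, S. (1991). Comment. *J. Amer. Statist. Assoc.* **86** 328–332.

[14] DEVROYE, L. and WAGNER, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* **25** 202–207.

[15] FORRESTER, P. J. and RAINS, E. M. (2001). Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In *Random Matrix Models and Their Applications* 171–207. Cambridge Univ. Press, Cambridge.

[16] GÖTZE, F. and TIKHOMIROV, A. (2005). The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.* **3** 666–704.

[17] JIRAK, M. and WAHL, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412** 108808.

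[18] KIM, K. (2024). A note on sufficient dimension reduction with post dimension reduction statistical inference. *AStA Adv. Stat. Anal.* **108**.

[19] KIM, K., LI, B., YU, Z. and LI, L. (2020). On post dimension reduction statistical inference. *Ann. Statist.* **48** 1567–1592.

[20] KOLTCHINSKII, V., LÖFFLER, M. and NICKL, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* **48** 464–490.

[21] LI, B. and WANG, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102** 997–1008.

[22] LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

[23] LI, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87** 1025–1039.

[24] MATHIAS, R. (1998). Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.* **19** 541–550.

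[25] RAMÍREZ, J. A., RIDER, B. and VIRÁG, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* **24** 919–944.

[26] ZHAI, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.
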